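# Counting the clusters of a Block Markov Chain with limited memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of clusters of a Block Markov Chain on $n$ states can be estimated from any trajectory of length $\omega(n)$. The known method, however, stores a whole matrix of transition counts in order to output one integer. We ask how much memory is needed when the trajectory is read once. If the cluster transition matrix is invertible, then $\omega(\ln n)$ bits suffice at every path length $\omega(n)$. Without this promise, the optimal path length with $n^a$ bits has order $n^{2-2a}(\ln n)^2$ for $0<a<1/2$, and order $n\ln n$ for every $1/2<a<1$. We also determine which pairs of chains are hard to tell apart, among chains with positive transition probabilities and rational cluster fractions. They are the pairs that are cospectral in a colored sense. When the stationary distribution is uniform, this means that a small memory can learn the nonzero eigenvalues of the chain and nothing else.

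**Keywords:** Block Markov Chains, number of clusters, streaming algorithms, memory–sample trade-offs, cospectrality.

**MSC2020:** 62H30, 60J10, 62M05, 68W27, 68Q17.

## 1 Introduction

Sequential data arrive one observation at a time, and there are often too many to keep. Before clustering such data, one would like to know how many clusters to look for. A clustering of $n$ states takes order $n$ bits to write down. The number of clusters takes only a few, so one may hope to find it with far less memory.

We study this question for Block Markov Chains (BMCs). These are Markov chains on $n$ states whose transition probabilities depend only on which of $K$ hidden clusters the states belong to. Van Vuren, Cronk and Sanders [1] showed that $K$ can be estimated from a trajectory $X_0,\ldots,X_{\ell_n}$ whenever $\ell_n=\omega(n)$. Their method first finds the rank of the cluster transition matrix $p$. It then uses density-based clustering to handle the case $\operatorname{rank}(p)<K$.

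With unlimited memory, the full-rank and rank-deficient cases are solved at the same path length. We show that a memory constraint separates them.

### 1.1 Main results

For $0<a<1$, define

$$
\ell_n^*(a):=\begin{cases} n^{2-2a}(\ln n)^2 & \text{if } a\le 1/2,\\ n\ln n & \text{if } a>1/2.\end{cases}\tag{1}
$$

We first give an estimator that counts short returns of the trajectory. It uses $\omega(\ln n)$ bits, and it is consistent at every path length $\omega(n)$ when $p$ is invertible (Proposition 3.1). With the same resources, short returns distinguish any two BMCs that are not *cospectral* (Definition 2.1 and Proposition 3.2).

Our main result is the converse. An algorithm with $n^a$ bits cannot distinguish cospectral BMCs when $\ell_n=o(\ell_n^*(a))$ (Theorem 3.3). This is proved for positive $p$ and rational cluster fractions. Every such BMC is cospectral with one that has more clusters.

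Finally, for $a\ne1/2$, we give an estimator with $n^a$ bits that is consistent for all BMCs covered by [1] once $\ell_n=\omega(\ell_n^*(a))$ (Theorem 3.6). Thus (1) is the optimal path length, including its logarithmic factors (Corollary 3.7). In particular, increasing the memory from $n^{0.51}$ to $n^{0.99}$ bits does not reduce the order of the required path length.

### 1.2 Overview of related literature

**Clustering in BMCs.** Cluster recovery with known $K$ is studied in [2]. The estimator of [1] builds on the spectral norm bounds of [3]. These works do not restrict memory, and we know of no earlier memory bounds for estimating $K$.

**Community detection with limited memory.** Streaming algorithms that recover the communities of a Stochastic Block Model are given in [4]. Kapralov, Khanna and Sudan [5] show that about $\sqrt n$ bits are needed to tell a random bipartite graph from a random graph, given $n\,\mathrm{polylog}(n)$ independently sampled edges. Related trade-offs for independent samples are in [6, 7]. Reference [8] treats algorithms that choose where their random walks start.

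These lower bounds do not transfer to a trajectory. Indeed, Proposition 3.1 solves the trajectory analogue of the problem in [5] with nearly logarithmic memory.

**Lower bound techniques.** For $a>1/2$ we use the Fourier $\ell_1$ method of Kapralov and Krachun [9]; see [10, 11] for recent extensions. For $T$ random matchings of linear size, [9] gives the memory bound $n/T^{O(T)}$. This is $n^{1-o(1)}$ when $T=o(\ln n/\ln\ln n)$. Reaching path length $n\ln n$ requires a loss that is only exponential in $\ell_n/n$, an improvement anticipated in [9, Remark 2.2]. We obtain it, for batches that are not matchings, from a recursion for a generating function.

For $a\le1/2$ we combine the chain rule for relative entropy, as used in [12], with a version of the progress function and truncation argument of Raz [13, 14]. In both ranges the usual reference process of independent uniform observations is unsuitable. We replace it by a process that retains the short returns of the chain.

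**Spectra and clusters from random walks.** That return probabilities reveal eigenvalues is classical; see [15, 16]. The colors below come from color refinement, whose relation to graph spectra is studied in [17]. Our second algorithm combines three known ideas: growing sets along a stream [5, 9], counting edges between neighborhoods [18], and examining the spectrum of a small matrix indexed by sampled vertices [19].

## 2 Preliminaries

### 2.1 Block Markov Chains

Fix a stochastic $K\times K$ matrix $p$ and a probability vector $\alpha$. An assignment $\sigma:[n]\to[K]$ defines clusters $\mathcal V_k=\sigma^{-1}(k)$, and we suppose that $|\mathcal V_k|/n\to\alpha_k$. The BMC has transition matrix

$$
P_{x,y}=\frac{p_{\sigma(x),\sigma(y)}}{|\mathcal V_{\sigma(y)}|}.
$$

We call $(\alpha,p)$ the *model*, and make the same assumptions as [1].

**Assumption 1.** All $\alpha_k$ are positive, and $p$ is irreducible.

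**Assumption 2.** There are no $i\ne j$ such that $p_{i,k}=p_{j,k}$ and $p_{k,i}/\alpha_i=p_{k,j}/\alpha_j$ for all $k$.

Assumption 2 is the identifiability condition written $I(\alpha,p)>0$ in [1, 2]. Let $\pi$ be the stationary distribution of $p$, and let $p^*_{i,j}=\pi_jp_{j,i}/\pi_i$ be its time reversal. The stationary distribution of $P$ is $\Pi_x=\pi_{\sigma(x)}/|\mathcal V_{\sigma(x)}|$.

### 2.2 Streaming algorithms

A *streaming algorithm with $s$ bits* keeps a memory state in $\{0,1\}^s$. At time $t$ it replaces this state by a function of the state and $X_t$. Its output is a function of the final state. These functions may depend on $n$, $\ell_n$, $t$ and an independent random seed, and they need not be efficiently computable.

A *window of length $\tau$* opened at time $t_0$ consists of the transitions $(X_t,X_{t+1})$ with $t_0<t\le t_0+\tau$. We write $e(A,B)$ for the number of these that go from $A$ to $B$. The *successors* of $A$ are the states $y$ with $e(A,\{y\})>0$, and *predecessors* are defined likewise. A window is opened only after the previous one has been read.

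### 2.3 Colors and cospectrality

Put $\mathrm{col}_0(i)=\pi_i/\alpha_i$. Recursively, let $\mathrm{col}_{h+1}(i)$ be the triple consisting of $\mathrm{col}_h(i)$, the law of $\mathrm{col}_h(j)$ for $j\sim p_{i,\cdot}$, and the law of $\mathrm{col}_h(j)$ for $j\sim p^*_{i,\cdot}$. The *color* of cluster $i$ is the sequence $(\mathrm{col}_h(i))_{h\ge0}$. We write $i\in c$ if $i$ has color $c$.

Colors can be compared across models. Among the finitely many clusters of two given models, the color is determined by $\mathrm{col}_h$ for some finite $h$. Hence the sums $\sum_{j\in c'}p_{i,j}$ and $\sum_{j\in c'}p^*_{i,j}$ depend only on $c'$ and the color of $i$, in the same way in both models.

**Definition 2.1.** The *colored traces* of a model are

$$
\operatorname{tr}(c_1,\ldots,c_k):=\sum_{i_1\in c_1,\ldots,i_k\in c_k}p_{i_1,i_2}\,p_{i_2,i_3}\cdots p_{i_k,i_1},\qquad k\ge1 .
$$

Two models are *cospectral* if all their colored traces agree.

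If $\pi=\alpha$, then there is a single color and the colored traces are the numbers $\operatorname{tr}p^k$. Two such models are cospectral exactly when their nonzero eigenvalues agree, with algebraic multiplicities.

### 2.4 Asymptotic notation

Limits are taken as $n\to\infty$, and inequalities are asserted for sufficiently large $n$. "With high probability" means with probability tending to one. Positive constants $C$ may change from line to line. They may depend on the models and on fixed exponents, but not on $n$ or the algorithm. All consistency results hold for arbitrary assignments and initial states.

## 3 The algorithms

### 3.1 Logarithmic memory: counting short returns

A return $X_{t+k}=X_t$ occurs at a rate of order $1/n$, and noticing it requires only the last $k$ states. Weighting each return by $1/\Pi_{X_t}$ gives an estimate of $\operatorname{tr}P^k=\operatorname{tr}p^k$. These traces determine $\det(I-zp)$.

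> **Algorithm 1.** *Input:* the trajectory and an integer $w$.
>
> 1. For $1\le t\le\tau_1:=w^3n$ and $1\le k\le w$, append $(X_t,k)$ to a list whenever $X_{t+k}=X_t$. Abort if the list exceeds $w^5$ entries.
> 2. In a new window of length $w^9n$, compute the visit frequency $\hat\Pi_x$ of each listed state $x$.
> 3. For $k\le w$, let $\hat t_k$ be the sum of $1/(\tau_1\hat\Pi_x)$ over the list entries $(x,k)$.
> 4. Expand $\exp(-\sum_{k\le w}\hat t_kz^k/k)=\sum_k\hat e_kz^k$. Return the largest $k\le w$ with $|\hat e_k|\ge w^{-1/2}$.

#### 3.1.1 Consistency results

The following two propositions are proved in Appendix A.2.

**Proposition 3.1.** *Suppose that Assumption 1 holds, $\ell_n=\omega(n)$ and $s_n=\omega(\ln n)$. Let $w\to\infty$ sufficiently slowly, depending only on $\ell_n$ and $s_n$. Then Algorithm 1 uses at most $s_n$ bits and $\ell_n$ steps. With high probability it returns the number of nonzero eigenvalues of $p$, counted with algebraic multiplicity. This number equals $K$ if and only if $p$ is invertible.*

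A small memory can also determine the colors along a return, by following the stored states for a while longer.

**Proposition 3.2.** *Let two models satisfy Assumption 1 and not be cospectral. If $\ell_n=\omega(n)$ and $s_n=\omega(\ln n)$, then some streaming algorithm with $s_n$ bits identifies with high probability which of them generated the trajectory.*

#### 3.1.2 Limitations

Below the path length (1), nothing beyond the colored traces can be learned, even with polynomial memory. We prove the following in Appendix B.

**Theorem 3.3.** *Let $(\alpha,p)$ and $(\alpha',p')$ be cospectral, where $p,p'$ have positive entries and $\alpha,\alpha'$ have positive rational entries. Let $n\to\infty$ along the multiples of a suitable fixed integer. In each model, draw $\sigma$ uniformly among the assignments with exactly the prescribed cluster fractions, and draw $X_0$ from $\Pi$.*

*If $0<a<1$ and $\ell_n=o(\ell_n^*(a))$, then for every streaming algorithm with $n^a$ bits, the total variation distance between its output distributions under the two models tends to zero.*

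Cospectral models can have different numbers of clusters.

**Example 3.4 (A reversible pair).** Let

$$
\alpha=\left(\tfrac14,\tfrac12,\tfrac14\right),\quad p=\frac18\begin{pmatrix}3&4&1\\2&4&2\\1&4&3\end{pmatrix},\qquad
\alpha'=\left(\tfrac12,\tfrac12\right),\quad p'=\frac18\begin{pmatrix}5&3\\3&5\end{pmatrix}.
$$

The first is a rank-deficient model of the dot-product type considered in [1]. Both are reversible and satisfy Assumptions 1 and 2. We have $\pi=\alpha$ and $\pi'=\alpha'$, and both matrices have nonzero eigenvalues $1$ and $1/4$. The models are therefore cospectral.

**Example 3.5 (Every positive model has a larger twin).** Take a model with positive $p$ that satisfies Assumptions 1 and 2. Split cluster 1 into three equal parts, and let $\tilde p$ be the resulting $(K+2)\times(K+2)$ matrix. Let $u=(1,0,-1)$ and $v=(1,-2,1)$ on these parts, extended by zero. Put $p'=\tilde p+\varepsilon uv^\intercal$ for small $\varepsilon>0$.

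The three parts now have different rows, and Assumption 2 continues to hold. Since $u$ and $v$ sum to zero, all colors are inherited from the original model. Since $\tilde pu=0$ and $v^\intercal u=0$, the perturbation contributes to no colored trace. The new model is thus cospectral with the original and has $K+2$ clusters.

### 3.2 Polynomial memory: an amplified count matrix

To count clusters in general, we sample a few *roots* and classify only those. Transitions between two given roots are too rare to be useful. We therefore represent each root by two large sets of states, one for its outgoing behavior and one for its incoming behavior, and count transitions between these sets.

The sets are grown by alternately taking successors and predecessors. Their evolution is then governed by singular values, which retain information that eigenvalues lose.

> **Algorithm 2.** *Input:* the trajectory and integers $w,d,k,\tau$, with $k$ even.
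>
> 1. Draw roots $x_1,\ldots,x_w$ independently and uniformly from $[n]$. Set $A_b=B_b=\{x_b\}$ for $b\in[w]$.
> 2. For $j=1,\ldots,k$, read a window of length $dn$. If $j$ is odd, replace each $A_b$ by its successors and each $B_b$ by its predecessors. If $j$ is even, replace each $A_b$ by its predecessors and each $B_b$ by its successors. Abort if a set exceeds $(wd)^k$ elements.
> 3. In a window of length $\tau$, compute $\hat G_{b,b'}=n^2e(A_b,B_{b'})/(\tau d^{2k})$ for $b,b'\in[w]$.
> 4. Let $\hat U,\hat V$ contain the left and right singular vectors of $\hat G$ whose singular values are at least $w^{-2k}$. Put $\hat X=\sqrt w\,[\hat U,\hat V]$.
> 5. Join $b$ and $b'$ if $\|\hat X_{b,\cdot}-\hat X_{b',\cdot}\|_2\le1/w$. Return the number of connected components.

#### 3.2.1 Consistency result

We prove the following in Appendix A.3.

**Theorem 3.6.** *Let $a\in(0,1)\setminus\{1/2\}$ and $\ell_n=\omega(\ell_n^*(a))$. There are settings of Algorithm 2, depending only on $n$, $\ell_n$ and $a$, for which it uses at most $n^a$ bits and $\ell_n$ steps, and returns $K$ with high probability for every model satisfying Assumptions 1 and 2.*

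Combining the results gives a dichotomy.

**Corollary 3.7.** *Let $a\in(0,1)\setminus\{1/2\}$. Consider two models with $K\ne K'$ that satisfy Assumptions 1 and 2 and have positive transition matrices and rational cluster fractions.*

1. *If they are not cospectral, then they can be distinguished with $\omega(\ln n)$ bits at every path length $\omega(n)$.*
2. *If they are cospectral, then with $n^a$ bits they can be distinguished when $\ell_n=\omega(\ell_n^*(a))$, and cannot be distinguished when $\ell_n=o(\ell_n^*(a))$.*

*Consequently, an estimator of $K$ with $n^a$ bits that is consistent under Assumptions 1 and 2 exists if $\ell_n=\omega(\ell_n^*(a))$, and does not exist if $\ell_n=o(\ell_n^*(a))$.*

*Proof.* Consistency for every sequence of assignments and initial states implies consistency for random ones. Now apply Proposition 3.2, Theorems 3.3 and 3.6, and Example 3.4. ∎

### 3.3 Discussion

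#### 3.3.1 The two scales

With $s$ bits one can store about $s/\ln n$ states. Transitions between two sets of this size occur once every $(n\ln n/s)^2$ steps, which explains the first line of (1).

For $s\gg\sqrt n$, the bottleneck is building the sets. A set related to one root can grow by a constant factor every $n$ steps, so it takes order $n\ln n$ steps to reach polynomial size. Theorem 3.3 shows that no other use of the memory avoids these two costs.

#### 3.3.2 What remains open

At $a=1/2$, our results only place the optimal path length between $n(\ln n)^2$ and $n^{1+\varepsilon}$, for every $\varepsilon>0$. We have not classified pairs with zero transition probabilities or irrational cluster fractions. This does not affect the last statement of Corollary 3.7. Finally, the settings of both algorithms were chosen to simplify the proofs, and we make no claim about their performance at practical values of $n$.

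## Appendix A. Proofs of the consistency results

### A.1 Concentration of counts

The next lemma holds for every initial state. It therefore applies to any window, conditionally on the past.

**Lemma A.1.** *Suppose that Assumption 1 holds.*

*(a) In a window of length $\tau$, for all $A,B\subseteq[n]$,*

$$
\mathbb E\Big(e(A,B)-\tau\sum_{x\in A,\,y\in B}\Pi_xP_{x,y}\Big)^2\le C\tau|A||B|/n^2 .
$$

*(b) Let $k\le n$, and let $\mathcal W\subseteq[K]^k$ consist of words starting with $i$. Let $r$ count the times $1\le t\le\tau$ with $X_{t+k}=X_t$ and $(\sigma(X_t),\ldots,\sigma(X_{t+k-1}))\in\mathcal W$. Then, with $C$ independent of $k$,*

$$
\mathbb E\Big(r-\frac{\tau\pi_i}{|\mathcal V_i|}\sum_{(i_1,\ldots,i_k)\in\mathcal W}p_{i_1,i_2}\cdots p_{i_k,i_1}\Big)^2\le C\tau/n .
$$

*Proof.* Let $F_t$ be a fixed $[0,1]$-valued function of $\sigma(X_t),\ldots,\sigma(X_{t+k})$, with stationary mean $\bar F$. We claim that

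$$
\mathbb E\Big(\sum_{t=1}^\tau F_t-\tau\bar F\Big)^2\le Ck\tau.\tag{2}
$$

Put $f(\sigma(X_t))=\mathbb E[F_t\mid\sigma(X_t)]$. The differences $F_t-f(\sigma(X_t))$ are centered, and uncorrelated at lags of at least $k$. By irreducibility, $f-\bar F=h-ph$ for some $h$ with $\|h\|_\infty\le C$. Hence $\sum_t(f(\sigma(X_t))-\bar F)$ is a martingale with bounded increments, up to a bounded term. This proves (2).

Given the cluster sequence, the states $X_t$ with $t\ge1$ are independent and uniform in their clusters. The indicators counted in (a) are then 1-dependent, with means at most $C|A||B|/n^2$. Those counted in (b) are pairwise independent, with means at most $C/n$. This bounds the conditional variances. The fluctuations of the conditional means are bounded by (2), after rescaling. ∎

### A.2 Analyzing Algorithm 1

*Proof of Proposition 3.1.* The algorithm uses $O(w^9n)$ steps and $O(w^5\ln n)$ bits, which fit the budgets if $w$ grows slowly. The list has expected length $O(w^4)$, so with high probability there is no abort.

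By Lemma A.1(a), each $\hat\Pi_x/\Pi_x-1$ has mean square $O(w^{-9})$. Its largest absolute value over the list is thus $O_{\mathbb P}(w^{-2})$. If $\hat\Pi$ were replaced by $\Pi$, then $\hat t_k-\operatorname{tr}p^k$ would have mean square $O(w^{-3})$ by Lemma A.1(b). Since $0\le\operatorname{tr}p^k\le K$, we obtain

$$
\delta:=\max_{k\le w}|\hat t_k-\operatorname{tr}p^k|=O_{\mathbb P}(1/w).
$$

Write $\det(I-zp)=\exp(-\sum_k z^k\operatorname{tr}p^k/k)=\sum_ke_kz^k$. The degree of this polynomial is the number of nonzero eigenvalues, and $\sum_k|e_k|\le2^K$.

Up to order $w$, the series in Step 4 equals $\det(I-zp)(1+E(z))$, where the coefficients of $E$ are dominated by those of $(1-z)^{-\delta}-1$. These are at most $\delta$ when $\delta\le1$. Hence $\max_{k\le w}|\hat e_k-e_k|\le2^K\delta=o_{\mathbb P}(w^{-1/2})$, and Step 4 returns the degree. ∎

*Proof of Proposition 3.2.* We first prove the following claim by induction on $h$. For each $\varepsilon>0$ and any stored state $x$, the value $\mathrm{col}_h(\sigma(x))$ can be found with error probability at most $\varepsilon$ in both models, using $O(n)$ further steps and $O(\ln n)$ further bits.

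The possible values form a known finite set, so it suffices to estimate and round. Write $i=\sigma(x)$ and read a window of length $dn$, where $d$ is a large constant. By Lemma A.1(a),

$$
e(\{x\},\mathcal V_j)/d\approx\mathrm{col}_0(i)\,p_{i,j},\qquad e(\mathcal V_j,\{x\})/d\approx\mathrm{col}_0(i)\,p^*_{i,j},
$$

with mean square errors $O(1/d)+o(1)$. Counting visits to $x$ settles the case $h=0$.

For the inductive step, store the successors and predecessors of $x$ with multiplicity. There are at most $d^2$ of them, except with probability $O(1/d)$. Find $\mathrm{col}_h$ for each of them and for $x$, with error probability $d^{-3}$ each. The two empirical distributions approximate the two laws in $\mathrm{col}_{h+1}(i)$. Taking $d$ large proves the claim.

Now choose a word $(c_1,\ldots,c_k)$ whose colored traces differ. During $dn$ steps, store the paths $(X_t,\ldots,X_{t+k-1})$ with $X_{t+k}=X_t$, up to $d^2$ of them. Then find the colors of their states. By Lemma A.1(b), the number of paths with the chosen color word, divided by $d$, approximates $\mathrm{col}_0(c_1)\operatorname{tr}(c_1,\ldots,c_k)$. This value differs between the models.

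Any fixed error probability is therefore attainable with $O(n)$ steps and $O(\ln n)$ bits. Let the error probability tend to zero sufficiently slowly. ∎

### A.3 Analyzing Algorithm 2

Algorithm 2 uses $O(kdn+\tau)$ steps and, for $\tau$ polynomial in $n$, it uses $O(w(wd)^k\ln n)$ bits.

**Lemma A.2.** *Under Assumptions 1 and 2, Algorithm 2 returns $K$ with high probability if $k\ge4$ and*

$$
w\to\infty,\quad w^k=n^{o(1)},\quad d\ge w^6,\quad d(wd)^k\le n^{0.9},\quad \tau\ge w^{10k}n^2/d^{2k}.\tag{3}
$$

*Proof.* In this proof, $\alpha_i$ denotes $|\mathcal V_i|/n$. Define

$$
W_{i,j}=\frac{\pi_ip_{i,j}}{\sqrt{\alpha_i\alpha_j}},\qquad \beta(A)=\Big(\frac{|A\cap\mathcal V_i|}{\sqrt{\alpha_i}}\Big)_{i\in[K]} .
$$

Then $\sum_{x\in A,y\in B}\Pi_xP_{x,y}=\beta(A)^\intercal W\beta(B)/n^2$. Let $W=U\Sigma V^\intercal$ be a singular value decomposition in which $\Sigma$ has size $r=\operatorname{rank}(p)$. Both $\Sigma$ and $\Sigma^{-1}$ have bounded norm.

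*One growth step.* Let $A'$ be the set of successors of $A$ in a window of length $dn$. The difference $e(A,\mathcal V_i)-|A'\cap\mathcal V_i|$ is at most the number of pairs $t<t'$ with $X_t,X_{t'}\in A$ and $X_{t+1}=X_{t'+1}$. Since $P_{x,y}\le C/n$, this number has mean at most $C(d|A|)^2/n$. With Lemma A.1(a), this gives

$$
\mathbb E\|\beta(A')-dW^\intercal\beta(A)\|_2\le C\sqrt{d|A|}+C(d|A|)^2/n,\qquad \mathbb E|A'|\le Cd|A|.\tag{4}
$$

The same holds for predecessors, with $W$ in place of $W^\intercal$. A set therefore has mean size at most $(Cd)^j$ after $j$ steps, and the probability of aborting is $O(w(C/w)^k)=o(1)$.

*The sets remember their roots.* Let $A^{(j)}$ be the set $A_b$ after $j$ steps. Put $O_j=U$ for even $j$ and $O_j=V$ for odd $j$, and define

$$
\zeta^{(j)}=d^{-j}\Sigma^{-j}O_j^\intercal\beta(A^{(j)}).
$$

The main term in (4) leaves this vector unchanged. By (3) and (4),

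$$
\mathbb E\big[\|\zeta^{(j)}-\zeta^{(j-1)}\|_2\,;\ |A^{(j-1)}|\le(wd)^k\big]\le C^j\big(d^{-j/2}+n^{-0.1}\big).
$$

The sum over $j\le k$ is $O(w^{-3})$. Write $\zeta_b$ for the final vector, and define $\zeta'_b$ from $B_b$ in the same way with $U$ and $V$ interchanged. Uniformly in $b$, with $i=\sigma(x_b)$,

$$
\zeta_b=U_{i,\cdot}^\intercal/\sqrt{\alpha_i}+O_{\mathbb P}(w^{-2}),\qquad \zeta'_b=V_{i,\cdot}^\intercal/\sqrt{\alpha_i}+O_{\mathbb P}(w^{-2}).\tag{5}
$$

Let $\Xi$ and $\Xi'$ have rows $\zeta_b^\intercal$ and $\zeta_b'^\intercal$. Since the roots are uniform, both $\Xi^\intercal\Xi/w$ and $\Xi'^\intercal\Xi'/w$ converge in probability to $I_r$.

*The amplified count matrix.* We have $\hat G=\Xi\,\Sigma^{2k+1}\Xi'^\intercal+E$. Conditionally on the sets, Lemma A.1(a) and (3) give

$$
\mathbb E\|E\|_{\mathrm F}^2\le Cw^2\,\frac{n^2(wd)^{2k}}{\tau d^{4k}}\le Cw^{2-8k}.
$$

With high probability, $\|E\|\le w^{-3k}$, while the first term of $\hat G$ has rank $r$ and $r$th singular value at least $wC^{-2k-1}\ge w^{-k}$. Step 4 then keeps exactly $r$ singular values.

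By Wedin's theorem [20], if $G$ has rank $r$ and $\|E\|\le\sigma_r(G)/2$, then the projections onto the leading $r$ left singular vectors of $G$ and $G+E$ differ by $O(\|E\|/\sigma_r(G))$ in norm. Thus $\hat U\hat U^\intercal$ is within $O(w^{-2k})$ of the projection onto the columns of $\Xi$, and

$$
\sqrt w\,\|\hat U_{b,\cdot}-\hat U_{b',\cdot}\|_2=\|(\Xi^\intercal\Xi/w)^{-1/2}(\zeta_b-\zeta_{b'})\|_2+O(w^{1/2-2k}).
$$

The same holds for $\hat V$ and $\Xi'$. By (5), roots in the same cluster are uniformly at distance $O_{\mathbb P}(w^{-2})$ in $\hat X$.

*Separation.* Suppose that $W_{i,\cdot}/\sqrt{\alpha_i}=W_{j,\cdot}/\sqrt{\alpha_j}$. Then $\pi_ip_{i,\cdot}/\alpha_i=\pi_jp_{j,\cdot}/\alpha_j$, and so $p_{i,\cdot}=p_{j,\cdot}$. The corresponding equality of columns gives $p_{\cdot,i}/\alpha_i=p_{\cdot,j}/\alpha_j$. By Assumption 2, at least one of the two differences stays bounded away from zero when $i\ne j$.

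Since $\|\Sigma\|\le C$, it follows from (5) that roots in different clusters are at distance at least $1/C$ in $\hat X$. With high probability every cluster contains a root, so Step 5 returns $K$. ∎

*Proof of Theorem 3.6.* Suppose that $a<1/2$. Fix an even $k\ge4$ with $1+a/k<2-2a$, and put

$$
d=\big\lfloor (n^a/\ln n)^{1/k}/w^2\big\rfloor,\qquad \tau=\big\lceil w^{10k}n^2/d^{2k}\big\rceil .
$$

If $w\to\infty$ slowly, then (3) holds. The memory is $O(w^{1-k}n^a)=o(n^a)$, and the number of steps is $O(w^{14k}\ell_n^*(a))=o(\ell_n)$.

Suppose that $a>1/2$, and fix $1/2<a'<\min\{a,0.6\}$. Put $d=w^w$, with $w\to\infty$ so slowly that $d\le\min\{\ln n,\ \ell_n/(n\ln n)\}$. Let $k$ be the least even integer with $d^k\ge n^{a'}$, and let $\tau=n$. Then $d^k=n^{a'+o(1)}$, $w^k=n^{o(1)}$ and $k=o(\ln n)$. Hence (3) holds, the memory is $n^{a'+o(1)}$, and the number of steps is $o(\ell_n)$. ∎

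## Appendix B. Proof of Theorem 3.3

We cut the trajectory into independent segments. We then compare it with a process that redraws the cluster assignment for every segment. Cospectral models give almost the same redrawn process (Lemma B.1), and a small memory cannot notice the redrawing (Propositions B.4 and B.5).

### B.1 Fibers, keys and segments

Since $p$ and $p'$ are positive, a color $c$ occurs exactly when $\operatorname{tr}(c)>0$. The two models therefore have the same colors. By Section 2.3, they have the same matrix $\bar p_{c,c'}=\sum_{j\in c'}p_{i,j}$, where $i\in c$. They consequently share its stationary distribution $\bar\pi_c=\sum_{i\in c}\pi_i$, and the masses $\bar\alpha_c=\sum_{i\in c}\alpha_i=\bar\pi_c/\mathrm{col}_0(c)$.

**Fibers and keys.** Choose $q\ge2$ such that $q\alpha_i/\bar\alpha_c$ is an integer whenever $i\in c$, in both models. Let $n=qN$, with all $\bar\alpha_cN$ integers. Identify the states with pairs $(u,z)\in[N]\times[q]$, and call $u$ the *fiber* and $z$ the *label*. Give color $c$ to $\bar\alpha_cN$ fibers, in the same way in both models.

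For each color $c$, fix a map $\iota_c$ on $[q]$ that takes each value $i\in c$ exactly $q\alpha_i/\bar\alpha_c$ times. A *key* $g=(g_u)_{u\in[N]}$ is a family of permutations of $[q]$. It assigns the state $(u,g_u(z))$ to cluster $\iota_c(z)$, where $c$ is the color of $u$. Every key gives the prescribed cluster sizes.

**Segments.** Choose $\theta<1$ such that, in both models, $p=(1-\theta)\mathbf 1\pi^\intercal+\theta R$ with $R$ positive and stochastic. Given the key, the stationary trajectory is a concatenation of independent, identically distributed *segments*. A segment has length $L$ with $\mathbb P(L=j)=(1-\theta)\theta^{j-1}$. It starts from $\Pi$ and moves as the BMC with cluster transition matrix $R$. Write it as

$$
Y=\big(U_t,\,g_{U_t}(Z_t)\big)_{t\le L},
$$

where the law of $(L,U,Z)$ does not depend on $g$.

Put $\bar R=(\bar p-(1-\theta)\mathbf 1\bar\pi^\intercal)/\theta$. For fibers of colors $c$ and $c'$, the transition probability of $(U_t,Z_t)$ factors as

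$$
\frac{\bar R_{c,c'}}{\bar\alpha_{c'}N}\,D^{cc'}_{z,z'},\qquad\text{where}\quad D^{cc'}_{z,z'}=\frac{R_{i,j}\,\bar\alpha_{c'}}{\bar R_{c,c'}\,q\alpha_j},\quad i=\iota_c(z),\ j=\iota_{c'}(z').
$$

The rows of $D^{cc'}$ sum to one. Its column sums are proportional to $\sum_{i\in c}\pi_iR_{i,j}/\pi_j$, which is constant in $j\in c'$ by Section 2.3. So $D^{cc'}$ is doubly stochastic. Also, $\Pi$ is constant on each fiber. We obtain two properties.

* **(S1)** The law of $(L,U)$ is the same in both models. Given $L$ and the color word, the $U_t$ are independent and uniform on the fibers of their colors. Each such set has at least $N/C$ elements.
* **(S2)** Given $(L,U)$, the sequence $Z$ is a Markov chain with transition matrices $D^{cc'}$, and each $Z_t$ is uniform on $[q]$.

For a density $\nu$ with respect to the uniform law on keys, let $\mathsf P_\nu$ be the law of one segment when $g$ has density $\nu$. Let $\mathsf Q$ be this law for a uniform key. Primes refer to the second model.

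**Lemma B.1.** $d_{\mathrm{TV}}(\mathsf Q,\mathsf Q')\le C/N^2$.

*Proof.* Condition on $(L,U)$. If all fibers differ, then the observed labels are independent and uniform in both models.

Suppose that there is exactly one coincidence $U_t=U_{t+k}$. The law of the labels is then determined by $\mathbb P(Z_t=Z_{t+k}\mid L,U)$. Let $c_1,\ldots,c_k,c_{k+1}=c_1$ be the colors at times $t,\ldots,t+k$. We claim that

$$
q\,\mathbb P(Z_t=Z_{t+k}\mid L,U)=\operatorname{tr}\prod_{l=1}^kD^{c_lc_{l+1}}=1+\frac{\operatorname{tr}(c_1,\ldots,c_k)-\prod_l\bar p_{c_l,c_{l+1}}}{\theta^k\prod_l\bar R_{c_l,c_{l+1}}}.
$$

To see the last equality, let $J=\mathbf 1\mathbf 1^\intercal/q$, and define $\tilde D^{cc'}$ from $p$ as $D^{cc'}$ was defined from $R$. Then $\theta\bar R_{c,c'}(D^{cc'}-J)=\bar p_{c,c'}(\tilde D^{cc'}-J)$. The product of the matrices $\bar p_{c_l,c_{l+1}}\tilde D^{c_lc_{l+1}}$ has trace $\operatorname{tr}(c_1,\ldots,c_k)$. Finally, doubly stochastic matrices satisfy $\operatorname{tr}\prod_l D_l=1+\operatorname{tr}\prod_l(D_l-J)$.

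By cospectrality, this probability is the same in both models. Two or more coincidences have probability at most $C\,\mathbb E[L^4]/N^2$. ∎

**Reduction.** A uniform key followed by a uniform relabeling of the states gives a uniform assignment. Regard the relabeling as part of the algorithm's seed, and condition on the seed. Our bounds will be uniform over deterministic algorithms.

The trajectory lies within the first $T=\ell_n+1$ segments. After adding a clock, the algorithm becomes a deterministic machine that reads one segment per step. It has at most $2^{n^a}(\ell_n+2)\le e^{n^a}$ states.

Let $P_t$ be the law of its state after $t$ segments that share one uniform key. Let $Q_t$ be the law when every segment has an independent uniform key. Since $T=o(N^2)$, Lemma B.1 gives $d_{\mathrm{TV}}(Q_T,Q'_T)\to0$. It remains to show, for each model separately, that

$$
d_{\mathrm{TV}}(P_T,Q_T)\to0.\tag{6}
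$$

### B.2 Fourier notation

Put $\kappa=q!$, and identify the set of permutations of $[q]$ with $\mathbb Z_\kappa$ by an arbitrary bijection. Keys are then elements of $\mathbb Z_\kappa^N$. Denote the characters by $\chi_v$, and put $\hat f(v)=\mathbb E[f\bar\chi_v]$. Let $|v|$ be the size of the support of $v$. Norms refer to the uniform probability measure.

We use the General Hypercontractivity Theorem [21, Chapter 10]. Consider a product of finite probability spaces, in each of which all atoms have mass at least $1/\kappa$. Let $h^{=j}$ be the degree-$j$ part of a function $h$, and let $T_\varrho h=\sum_j\varrho^jh^{=j}$. The theorem states that $\|T_\varrho h\|_2\le\|h\|_{r/(r-1)}$ whenever $r>2$ and $0\le\varrho\le(r-1)^{-1/2}\kappa^{1/r-1/2}$. This extends to complex $h$, because $|T_\varrho h|\le T_\varrho|h|$.

**Lemma B.2.** *On such a space, suppose that $\|h\|_1\le1$ and $\|h\|_2^2\le e^S$ with $S\ge0$. Then, for $0<y<1/\kappa$,*

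$$
\sum_jy^j\|h^{=j}\|_2^2\le e^{2\kappa yS}.
$$

*Proof.* Take $\varrho=\sqrt y$ and $r=1+1/(\kappa y)$. By Hölder's inequality, $\|h\|_{r/(r-1)}\le\|h\|_1^{1-2/r}\|h\|_2^{2/r}$. ∎

### B.3 The range $a\le1/2$

We first bound the information in one segment.

**Lemma B.3.** *Let $\nu$ be a density on keys, let $S\ge1$, and put $\rho=d\mathsf P_\nu/d\mathsf Q$.*

*(a) If $\|\nu\|_2^2\le e^S$, then $\mathrm{KL}(\mathsf P_\nu\|\mathsf Q)\le C\min\{1,S^2/N^2\}$.*

*(b) For every $\gamma>0$ there is a $c>0$ such that the following holds with $k=\lfloor c\ln N\rfloor$. If $\|\nu\|_\infty\le e^S$ and $S\le N^{2/3}$, then $\mathbb E_{\mathsf Q}\,\rho^k\le1+N^\gamma S^2/N^2$.*

*Proof.* Let $g$ be uniform. Write $\nu_U$ for the marginal density of the coordinates $g_u$ with $u\in\{U_1,\ldots,U_L\}$. Then $\rho=\mathbb E[\nu_U(g)\mid Y]$.

(a) Condition on $L$. Since $\nu_U\le\kappa^L$, the conditional divergence is at most $L\ln\kappa$.

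If the fibers are distinct, then (S2) shows that the observed labels are independent of any single $g_u$. In that case, characters with $|v|=1$ do not contribute to $\rho$. By (S1), a given set of $j$ fibers is visited with probability at most $(CL/N)^j$. The probability that a given fiber is visited and some fiber is repeated is at most $CL^3/N^2$.

Put $W_j=\|\nu^{=j}\|_2^2$. Jensen's inequality and Parseval's identity give

$$
\mathbb E[(\rho-1)^2\mid L]\le\sum_{j\ge2}(CL/N)^jW_j+CL^3W_1/N^2 .
$$

The left side bounds the conditional divergence. With $y=1/(2\kappa S)$, Lemma B.2 gives $\sum_jy^jW_j\le e$. If $CL/N\le y$, then the right side is at most $CL^3S^2/N^2$. Otherwise, the bound $L\ln\kappa$ is itself at most $CL^3S^2/N^2$. Average over $L$.

(b) Let $x\ge0$ be a random variable with mean one, and let $k\ge2$ and $H\ge1$. Then

$$
\mathbb E x^k\le1+k^2H^k\,\mathbb E[x\ln x]+\mathbb E[x^k;\,x>H].\tag{7}
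$$

This follows by comparing the second derivatives of $x^k-1-k(x-1)$ and $x\ln x-x+1$ on $(0,H]$.

Put $k'=\lfloor\ln N/(5\ln\kappa)\rfloor$. We first show that $\mathbb E\rho^{k'}\le2$. Condition on $L$ and the color word, and let $x_j$ be the marginal density of $\nu$ on the first $j$ fibers, evaluated at $g$.

Given the key on these fibers, the conditional density of the rest is at most $e^S/x_j$. The relative entropies of its one-coordinate marginals therefore sum to at most $S+\ln(1/x_j)$. Each of these marginal densities is at most $\kappa$. Apply (7) to them with $H=\kappa$, and average over the next fiber. This gives

$$
\mathbb Ex_{j+1}^{k'}\le\mathbb E\Big[x_j^{k'}\Big(1+Ck'^2\kappa^{k'}\,\frac{S+\ln(1/x_j)}N\Big)\Big]\le\big(1+N^{-1/10}\big)\,\mathbb Ex_j^{k'}.
$$

Here we used $x^{k'}\ln(1/x)\le1$ and $\mathbb Ex_j^{k'}\ge1$. By Jensen's inequality, $\mathbb E\rho^{k'}\le\mathbb E(1+N^{-1/10})^L\le2$.

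Now apply (7) to $\rho$, with $H=\kappa^{30}$ and $k\le k'/2$. The last term is at most $2H^{k-k'}=O(N^{-3})$. By (a), the middle term is at most $Ck^2H^kS^2/N^2$. Take $c$ sufficiently small. ∎

Part (a) alone would give the scale $N^2/S^2$, with $S$ the memory size. The factor $(\ln N)^2$ arises because the machine can retain only $O(S/\ln N)$ nats of information about the key. We deduce this from part (b).

**Proposition B.4.** *If $a\le1/2$ and $T=o(N^{2-2a}(\ln N)^2)$, then (6) holds.*

*Proof.* Put $S=n^a$, and take $k$ from Lemma B.3(b) with $\gamma=a/2$.

*Step 1: changing the prior.* Let $\phi\le e^{2S}$ be a density on keys. Let $P_t^\phi$ be the law of the memory when the shared key has density $\phi$. We claim that for all $t\le T$ and all memory states $m$,

$$
\big(P_t^\phi(m)-e^{-3S}\big)_+^k\le e^S\,Q_t(m)^{k-1}.\tag{8}
$$

Define a stopped run recursively. Let $\tilde P_t(m)$ be the probability of reaching $m$ at time $t$ without having stopped earlier, and stop there if $\tilde P_t(m)<e^{-5S}$. The total probability of stopping is at most $(T+1)e^{-4S}\le e^{-3S}$. Given that the run reaches $m$ and continues, the key has density at most $e^{7S}$.

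Put $\Psi_t=\sum_m\tilde P_t(m)^kQ_t(m)^{1-k}$. The function $(x,y)\mapsto x^ky^{1-k}$ is convex and homogeneous of degree one, and hence subadditive. So $\Psi_{t+1}$ is at most the corresponding sum over pairs of a memory state and a next segment. By Lemma B.3(b),

$$
\Psi_{t+1}\le\Psi_t\big(1+49N^{a/2}S^2/N^2\big).
$$

Since $\Psi_0=1$, we get $\ln\Psi_t\le N^{a/2}(\ln N)^2\le S$. This proves (8).

*Step 2: the posterior is spread out.* Return to the uniform prior. Let $\nu_m$ be the posterior density of the key given memory state $m$ at time $t$. If $P_t(m)\ge e^{-2S}$, then $\nu_m\le e^{2S}$ and we may take $\phi=\nu_m$. By Bayes' rule,

$$
P_t^{\nu_m}(m)=P_t(m)\|\nu_m\|_2^2\ge2e^{-3S}.
$$

Therefore (8) gives

$$
\ln\|\nu_m\|_2^2\le\ln2+\frac{3S}k+\Big(\ln\frac{Q_t(m)}{P_t(m)}\Big)_+ .
$$

Under $P_t$, the event $P_t(m)<e^{-2S}$ has probability at most $e^{-S}$. The event $Q_t(m)>e^{S/k}P_t(m)$ has probability at most $e^{-S/k}$. Hence $\ln\|\nu_m\|_2^2\le5S/k$ with probability at least $1-2e^{-S/k}$.

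*Step 3: the chain rule.* By data processing and the chain rule,

$$
\mathrm{KL}(P_{t+1}\|Q_{t+1})\le\mathrm{KL}(P_t\|Q_t)+\sum_mP_t(m)\,\mathrm{KL}(\mathsf P_{\nu_m}\|\mathsf Q).
$$

Step 2 and Lemma B.3(a) now give

$$
\mathrm{KL}(P_T\|Q_T)\le CT\Big(\frac{S^2}{k^2N^2}+e^{-S/k}\Big)\to0 .
$$

Pinsker's inequality completes the proof. ∎

### B.4 The range $a>1/2$

**Proposition B.5.** *If $a<1$ and $T=o(N\ln N)$, then (6) holds.*

*Proof.* Fix $\varepsilon>0$ with $1-20\varepsilon>a$, and put

$$
S=N^{1-20\varepsilon},\qquad b=\lceil N^{1-\varepsilon}\rceil,\qquad T_0=\lceil T/b\rceil .
$$

The machine has at most $e^S/N$ states. Group the segments into $T_0\le N^{\varepsilon+o(1)}$ *batches* of at most $b$ consecutive segments. Write $P$ for the process with a shared key and $Q$ for the process with independent keys.

*Step 1: removing repeated fibers.* Call a segment *special* if it repeats a fiber, and *ordinary* otherwise. Reveal all lengths, all color words, and which segments are special. For the special segments, also reveal $U$, $Z$ and the permutations applied on their fibers. With high probability:

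* All lengths are at most $(\ln N)^2$.
* In every batch, the squared lengths sum to at most $Cb$. This follows from Chebyshev's inequality, since $T_0/b\to0$.
* The special segments have total length at most $(\ln N)^2$, since its mean is $O(T/N)$. No two of them share a fiber.

On this event, the revealed data have the same law under $P$ and $Q$. We fix such data from now on.

Under both laws, the fiber sequences of the ordinary segments are independent, and uniform among the repetition-free sequences with the given colors. Under $Q$, their labels are independent and uniform. Under $P$, the key has a density $H_0$ that fixes at most $(\ln N)^2$ coordinates and leaves the others uniform. In particular,

$$
H_0\le e^S,\qquad \sum_v|\hat H_0(v)|z^{|v|}\le(1+\kappa z)^{(\ln N)^2}.\tag{9}
$$

*Step 2: the likelihood of one batch.* Join each ordinary segment of a batch to the fibers it visits. Call the resulting bipartite graph *good* if it is a forest with at most $j_0=\lceil2/\varepsilon\rceil$ segments in each component.

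The expected number of cycles is at most $\sum_{j\ge2}(Cb(\ln N)^4/N)^j=N^{-2\varepsilon+o(1)}$. The expected number of connected sets of $j_0+1$ segments is at most $Cb(Cb(\ln N)^4/N)^{j_0}\le N^{-1+o(1)}$. So all $T_0$ graphs are good with high probability.

For a good graph, let $\mathcal F$ be the family of fiber sets of its components. These sets are disjoint, and

$$
|\mathcal F|\le b,\qquad \max_{F\in\mathcal F}|F|\le\Lambda:=j_0(\ln N)^2,\qquad \sum_{F\in\mathcal F}|F|^2\le Cb.\tag{10}
$$

Let $\mathcal U_t$ be the fiber sequences in batch $t$, and let $M_t$ be the memory after that batch. The *transcript* consists of all $\mathcal U_t$ and $M_t$. Define

$$
f_t(g)=\frac{P(M_t\mid g,\mathcal U_t,M_{t-1})}{Q(M_t\mid\mathcal U_t,M_{t-1})}.
$$

The likelihood ratio of the transcript is the mean of $H_0\prod_tf_t$ over uniform $g$. Call batch $t$ *good* if its graph is good and the denominator above is at least $e^{-S}$. The latter condition fails with $Q$-probability at most $1/N$. So all batches are good with high probability under $Q$.

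Let $\xi_F$ denote the restriction of $\xi$ to $F$. For a good batch, $f=f_t$ satisfies

$$
0\le f\le e^S,\qquad \mathbb Ef=1,\qquad \hat f(\xi)=0\ \text{ if } \operatorname{supp}\xi\not\subseteq\textstyle\bigcup\mathcal F\text{ or some }|\xi_F|=1.\tag{11}
$$

To see this, let $g$ be uniform. Root a component at any of its fibers $u$, reveal $g_u$, and explore its segments outward. Each new segment has exactly one position in a fiber seen before. Its label there is uniform by (S2). Its other labels are independent and uniform, because their permutations have not been used. Thus the labels in the component are uniform and independent of $g_u$. Different components are independent. Since $f$ is the conditional expectation given $g$ of a function of the labels, (11) follows.

*Step 3: a weighted $\ell_1$ bound.* Define

$$
\Phi(v,z)=z^{|v|}\prod_{F\in\mathcal F}\varphi_F(|v_F|),\qquad \varphi_F(0)=1,\quad\varphi_F(1)=2\kappa|F|,\quad\varphi_F(j)=3z^{-j}\ \ (j\ge2).
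$$

This is a monomial in $z$ of nonnegative degree, so it is nondecreasing and defined at $z=0$. Put $\psi=2\kappa\sqrt{NS}$. We claim that for a good batch, every $v$, and $0\le z\le N^{-6\varepsilon}$,

$$
\sum_\xi|\hat f(\xi)|\,z^{|v+\xi|}\le e^{\psi z^2}\,\Phi(v,z).\tag{12}
$$

By continuity we may assume that $z>0$. Call $F$ *free* if $v_F=0$. Write $\xi=\xi^0+\xi^1$, where $\xi^1$ is supported on the free components and $\xi^0$ on the others. We first show that, for every $\xi^0$,

$$
\sum_{\xi^1}|\hat f(\xi^0+\xi^1)|\,z^{|\xi^1|}\le e^{\psi z^2}.\tag{13}
$$

For each free $F$ with $|F|\ge2$, put $\omega_F=\sum_{|\xi_F|\ge2}z^{|\xi_F|}$. Then $\omega_F\le\omega:=(\kappa\Lambda z)^2$. Independently for each such $F$, choose one $\xi_F$ with $|\xi_F|\ge2$, with probability $z^{|\xi_F|}/\omega_F$. By (11), the left side of (13) is the expectation of

$$
\sum_I|c_I|\prod_{F\in I}\omega_F,\qquad\text{where}\quad c_I=\hat f\Big(\xi^0+\sum_{F\in I}\xi_F\Big)
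$$

and $I$ runs over sets of these components.

Fix the choices. The variables $\chi_{\xi_F}(g)$ are independent, and each is uniform on a nontrivial group of $\kappa$th roots of unity. Let $h$ be the conditional expectation of $f\bar\chi_{\xi^0}$ given these variables. Then $\|h\|_1\le1$ and $\|h\|_2^2\le e^S$. The $c_I$ are coefficients of $h$ on orthonormal functions of degree $|I|$.

Apply the Cauchy–Schwarz inequality and Lemma B.2 with $y=z^2\sqrt{N/S}\le N^{-2\varepsilon}$. Since $b\Lambda^4=o(N)$,

$$
\sum_I|c_I|\,\omega^{|I|}\le e^{\kappa yS}\big(1+\omega^2/y\big)^{b/2}\le e^{\psi z^2}.
$$

This proves (13).

It remains to sum the weights $z^{|v_F+\xi_F|}$ over the components that are not free. If $|v_F|=1$, then (11) forces $v_F+\xi_F\ne0$. The sum is then at most $(1+\kappa z)^{|F|}-1\le2\kappa|F|z$. If $|v_F|\ge2$, it is at most $(1+\kappa z)^{|F|}\le3$. Each nonzero coordinate of $v$ outside $\bigcup\mathcal F$ contributes a factor $z$. This proves (12).

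*Step 4: averaging over the graph.* Put $\eta=1/(20\sqrt\kappa)$. We claim that there is a constant $C_1$ such that, for $|v|=k\ge1$ and $0\le z\le N^{-6\varepsilon}$,

$$
\mathbb E\big[\Phi(v,z);\ \text{the graph is good}\big]\le\big(e^{C_1b/N}z\big)^k+\big(2\eta\sqrt{k/N}\big)^k.\tag{14}
$$

By monotonicity, we may replace $z$ by $z'=\max\{z,\eta\sqrt{k/N}\}$ on the left. The law of the graph is invariant under color-preserving permutations of the fibers. We may therefore fix a good graph and permute $v$ at random. A given set of $j$ fibers then lies in $\operatorname{supp}v$ with probability at most $(Ck/N)^j$.

Suppose that $k\le N/(\ln N)^5$. Then $C\Lambda k/(Nz')\le1$. Bound $\varphi_F(|v_F|)$ by the sum of $\varphi_F(|I|)$ over all $I\subseteq F\cap\operatorname{supp}v$, and expand the product. By (10),

$$
\mathbb E\prod_F\varphi_F(|v_F|)\le\prod_F\sum_j\binom{|F|}j\Big(\frac{Ck}N\Big)^j\varphi_F(j)\le\prod_F\Big(1+C|F|^2\frac kN+C|F|^2\frac{k^2}{N^2z'^2}\Big)\le e^{C_1kb/N}.
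$$

Since $e^{C_1b/N}\le2$, this gives (14).

If $k>N/(\ln N)^5$, then $z'=\eta\sqrt{k/N}$ and $\prod_F\varphi_F(|v_F|)\le N^{b\Lambda}\le2^k$. Again (14) holds.

*Step 5: the recursion.* Let $H_t=H_0\prod_{j\le t}f_j$ if the first $t$ batches are good, and let $H_t=0$ otherwise. Define

$$
\mu_t(k)=\mathbb E_Q\sum_{|v|=k}|\hat H_t(v)|,\qquad A_t(z)=\sum_{k\ge0}\mu_t(k)z^k,\qquad \Delta_t=\sum_{k\ge1}\mu_t(k)\big(2\eta\sqrt{k/N}\big)^k .
$$

Multiplying functions convolves their Fourier coefficients, and the next graph is independent of the past. Hence (12) and (14) give

$$
A_{t+1}(z)\le e^{\psi z^2}\big(A_t(e^{C_1b/N}z)+\Delta_t\big)\qquad\text{for }0\le z\le N^{-6\varepsilon}.
$$

Put $G=e^{C_1T_0b/N}$. The hypothesis $T=o(N\ln N)$ ensures that $G=N^{o(1)}$. Iterating, we find for $Gz\le N^{-6\varepsilon}$ and $t\le T_0$ that

$$
A_t(z)\le e^{T_0\psi G^2z^2}\Big(A_0(Gz)+\sum_{j<t}\Delta_j\Big).\tag{15}
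$$

We now prove by induction on $t$ that $\Delta_t\le4N^{-2\varepsilon}$. The induction hypothesis implies that $\sum_{j<t}\Delta_j\le1$. Split the sum defining $\Delta_t$ at $k_0=N^{1-18\varepsilon}$.

For $k\le k_0$, apply (15) at $z_k=N^{2\varepsilon}\sqrt{k/N}\le N^{-7\varepsilon}$. The exponent is at most $kN^{-5\varepsilon+o(1)}\le k$, and $A_0(Gz_k)\le2$ by (9). Hence $\mu_t(k)\le3e^kz_k^{-k}$, and the $k$th term of $\Delta_t$ is at most $3N^{-2\varepsilon k}$.

For $k>k_0$, we have $\|H_t\|_2\le e^{(T_0+1)S}\le e^k$. There are at most $(e\kappa N/k)^k$ characters of degree $k$. The Cauchy–Schwarz inequality gives $\mu_t(k)\le(e^3\kappa N/k)^{k/2}$. By the choice of $\eta$, the $k$th term is at most $2^{-k}$.

Summing the two ranges completes the induction.

*Step 6: conclusion.* If batch $t+1$ is good, then $\hat f_{t+1}(0)=1$, and so

$$
\hat H_{t+1}(0)-\hat H_t(0)=\sum_{v\ne0}\hat H_t(v)\,\hat f_{t+1}(-v).
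$$

By (12) and (14) at $z=0$, the mean absolute value of this difference on that event is at most $\Delta_t$. We have $\hat H_0(0)=1$. When all batches are good, $\hat H_{T_0}(0)$ is the likelihood ratio of the transcript. The total variation distance between the two laws of the transcript is therefore at most

$$
Q(\text{some batch is not good})+\sum_{t<T_0}\Delta_t\le o(1)+4T_0N^{-2\varepsilon}=o(1).
$$

This bound is uniform over the data fixed in Step 1, and the transcript contains the final memory state. ∎

Propositions B.4 and B.5 establish (6) in the two ranges of (1). Together with Lemma B.1, this proves Theorem 3.3. ∎
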